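\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\dist}[2]{\operatorname{dist}(#1;#2)}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ri}{\operatorname{ri}}

\title{On robust split feasibility problems without qualification conditions:
global error bounds at all but finitely many radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust split feasibility problem is known to be solvable, with a global error bound, if a certain subdifferential constant is positive. It is shown that this hypothesis reduces to mere solvability at all but finitely many radii of the uncertainty set. For arbitrary closed convex sets and transitive uncertainty (for instance, full-dimensional or Toeplitz), there are at most two exceptional radii. For polyhedral sets and convex uncertainty of any shape acting on $k$ directions, there are at most $2\lfloor k/2\rfloor$, and the constant is bounded below by a product of $k$ distances to critical radii. In both settings, a global estimate holds at every positive radius at which the problem is solvable, if an arbitrarily small loss of radius is accepted. The counts and the exponents are optimal.
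\end{abstract}

\section{Introduction}

Let $C\subseteq\R^n$ and $Q\subseteq\R^m$ be closed convex sets. The split feasibility problem of \cite{CE} asks for a point of $C$ that a given matrix maps into $Q$. If the matrix is only known to lie in a compact convex set $\U$, the worst-case approach of \cite{BGN} leads to the problem
\[
\text{find } x\in C \text{ such that } Ax\in Q\quad\forall A\in\U. \tag{RSFP}
\]
Uderzo \cite{U} measured its violation by the residual
\[
\nu(x)=\max_{A\in\U}\dist{Ax}{Q}+\dist{x}{C}.
\]
His main result \cite[Theorem 1]{U} involves a constant $\tau_\U$ built from projections and normal cones. It states that, if $\tau_\U>0$, then the solution set $S$ is nonempty and
\begin{equation}\label{eq:U}
\dist{x}{S}\le\tau_\U^{-1}\nu(x)\qquad\forall x\in\R^n.
\end{equation}
The constant is an infimum over all infeasible points, and the theorem does not tell when it is positive. Solvability alone is not enough, even for polyhedral $C$ and $Q$, because (RSFP) then consists of infinitely many linear inequalities.

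The purpose of this paper is to remove the hypothesis $\tau_\U>0$. An uncertainty set usually has a shape $\D$ and a radius $\rho$ chosen by the decision maker, so that $\U=\U_0+\rho\D$. Write $\tau(\rho)$ for the corresponding constant, and call $\rho$ \emph{exceptional} if the problem is solvable but $\tau(\rho)=0$. The following facts are established.
\begin{itemize}
\item For arbitrary $C$, $Q$ and $\U_0$, at most two radii are exceptional if $\D$ spans a transitive space of matrices (Theorem \ref{thm:gen}). For $n\ge2$, no other shape has this property.
\item For polyhedral $C$, $Q$ and $\U_0$, and any shape acting on $k$ directions, at most $2\lfloor k/2\rfloor$ radii are exceptional. Moreover, there are $2k$ critical radii $\alpha_j,\beta_j$ such that
\[
\tau(\rho)\ge c\prod_{j=1}^k\min\{1,|\rho-\alpha_j|,|\rho-\beta_j|\}
\]
on each bounded range of radii at which the problem is solvable (Theorem \ref{thm:pol}). The order of vanishing is attained for every configuration of finite positive critical radii.
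\item If the problem is solvable at radius $t$, its residual controls the distance to the solution set of any smaller radius $s$, with no exception. The constant is of order $(t-s)^{-1}$ in the first setting and $(t-s)^{-k}$ in the second.
\end{itemize}
No Slater condition, boundedness of the solution set or semialgebraicity is assumed.

Apart from \cite{U}, the closest works seem to be \cite{CJ}, which gives dual conditions for global error bounds of uncertain linear systems, and \cite{Ch}, which studies a radius of robust global error bound for piecewise linear systems. Local error bounds for parameterized split feasibility problems are obtained in \cite{U2} under a dual regularity condition. The stability theory of \cite{LT,NKT,KLT} asks when an error bound survives all small perturbations. That is a stronger requirement than the one studied here, where inequalities may hold as implicit equalities over whole intervals of radii. The largest radius preserving solvability is the subject of \cite{GJL}.

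A finiteness theorem of a similar flavour is due to Bolte, Hochart and Pauwels \cite{BHP}. For definable inequalities, the Mangasarian--Fromovitz condition holds for all but finitely many diagonal perturbations of the right-hand side, with an exponential bound on their number for polynomial data. Here the matrix is perturbed, the estimates are global, and finiteness comes from convexity alone. The classical arguments used below are credited where they occur.

Section \ref{sec:pre} fixes the setting and introduces the critical radii. General convex data are treated in Section \ref{sec:gen} and polyhedral data in Section \ref{sec:pol}. Each of these two sections ends with examples proving sharpness. Some remaining questions are listed in Section \ref{sec:con}.

All norms are Euclidean and $\Sph$ is the unit sphere. For a closed convex set $Y$, the symbols $\ri Y$, $Y^\infty$, $\Pi_Y$ and $\varsigma(\cdot;Y)$ denote its relative interior, recession cone, projector and support function. By convention, $\inf\varnothing=+\infty$. Statements of \cite{U} are numbered as in its preprint of May 2025.

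\section{Preliminaries}\label{sec:pre}

\subsection{Standing assumptions}

The following is assumed throughout:
\begin{itemize}
\item[$(a_0)$] $C\subseteq\R^n$ and $Q\subseteq\R^m$ are nonempty, closed and convex;
\item[$(a_1)$] $\U_0$ and $\D$ are nonempty compact convex sets of $m\times n$ matrices, and $0\in\ri\D$.
\end{itemize}
For $\rho\ge0$ put $\U_\rho=\U_0+\rho\D$. Every set $\U$ admitted in \cite{U} belongs to such families: one may take $\U_0=\U$, or else $\U_0=\{A\}$, $\D=\U-A$ and $\rho=1$, with $A\in\ri\U$.

Let $S_\rho$ and $\nu_\rho$ be the solution set and the residual of (RSFP) for $\U=\U_\rho$, and put
\[
R_\rho=\{d\in C^\infty:\ Ad\in Q^\infty\ \ \forall A\in\U_\rho\}.
\]
Both $S_\rho$ and $R_\rho$ shrink as $\rho$ grows. If $S_\rho\ne\varnothing$, then $R_\rho=S_\rho^\infty$. Note also that, since $0\in\ri\D$, a linear form that is nonpositive on $\D$ vanishes on $\D$.

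\subsection{Error bound tools}

The function $\nu_\rho$ is convex and Lipschitz continuous. Define
\[
\tau(\rho)=\inf\{\|v\|:\ v\in\partial\nu_\rho(x),\ \nu_\rho(x)>0\}.
\]
The subdifferential computation in the proof of \cite[Theorem 1]{U}, with the matrices themselves as scenarios, shows that $\tau(\rho)=\tau_{\U_\rho}$. The next fact is an instance of a known characterization for convex inequalities \cite{AC}.

\begin{proposition}\label{pro:tau}
Let $c>0$. Then $\tau(\rho)\ge c$ if and only if $S_\rho\neq\varnothing$ and $c\,\dist{x}{S_\rho}\le\nu_\rho(x)$ for all $x\in\R^n$.
\end{proposition}

\begin{proof}
The direct implication is \eqref{eq:U}. Conversely, if $\nu_\rho(x)>0$ and $v\in\partial\nu_\rho(x)$, then
$c\,\dist{x}{S_\rho}\le\nu_\rho(x)\le\langle v,x-\Pi_{S_\rho}(x)\rangle\le\|v\|\dist{x}{S_\rho}$.
\end{proof}

Thus a radius is exceptional exactly when the problem is solvable and has no global error bound. Example 4 of the preprint of \cite{U} asserts that a bound may hold with $\tau_\U=0$, but this rests on a miscalculated normal cone. There the residual is $|x|$, so $\tau_\U=1$.

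\begin{proposition}[Hoffman \cite{H}]\label{pro:H}
Given finitely many vectors $a_i$ in a Euclidean space, there is $c>0$ such that, whenever $F=\{y:\langle a_i,y\rangle\le b_i\ \forall i\}$ is nonempty,
$\dist{x}{F}\le c\max_i\max\{0,\langle a_i,x\rangle-b_i\}$ for all $x$. The constant does not depend on the numbers $b_i$.
\end{proposition}

\begin{remark}\label{rem:comp}
Error bounds can be composed. Let $r\ge0$ be $L$-Lipschitz and let $Y$ be nonempty, closed and convex. Suppose that $\dist{x}{Y}\le\kappa r(x)$ for all $x$, and that $\dist{y}{S}\le\kappa' r(y)$ for all $y\in Y$. Taking $y=\Pi_Y(x)$ gives $\dist{x}{S}\le[\kappa+\kappa'(1+L\kappa)]r(x)$ for all $x$.
\end{remark}

\subsection{Critical radii}

Let $P$ be the orthogonal projector of $\R^n$ with kernel $\bigcap_{B\in\D}\ker B$. Its rank $k$ is the \emph{number of uncertain directions}. It does not exceed the number of columns affected by $\D$. For $Y\subseteq\R^n$ write $\rk Y=\dim\spn P(Y)$. The functions
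\[
g(\rho)=\rk R_\rho,\qquad h(\rho)=\rk(S_\rho\cup R_\rho)
\]
are nonincreasing and satisfy $0\le g\le h\le k$. The \emph{critical radii} are the points where they drop:
\[
\alpha_j=\inf\{\rho\ge0: g(\rho)<j\},\qquad
\beta_j=\inf\{\rho\ge0: h(\rho)<j\},\qquad j=1,\dots,k.
\]
Both lists are nonincreasing in $j$, and $0\le\alpha_j\le\beta_j\le+\infty$.

\section{Solvability and error bounds for general convex data}\label{sec:gen}

The shape $\D$ is called \emph{transitive} if
\[
\eta=\min_{\|u\|=\|x\|=1}\ \max_{B\in\D}\langle u,Bx\rangle>0 .
\]
By $(a_1)$, this means that $(\spn\D)x=\R^m$ for every $x\ne0$, which is the usual notion for spaces of operators (see \cite{DMR}). It holds if $\D$ has interior points. It also holds if $\D$ spans the Toeplitz matrices, because $\langle u,Bx\rangle=0$ for all of them only if the Laurent polynomial $(\sum_iu_iz^i)(\sum_jx_jz^{-j})$ is zero. For a transitive shape, $P$ is the identity.

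Write $e_\rho(x)=\max_{A\in\U_\rho}\dist{Ax}{Q}$, so that $\nu_\rho=e_\rho$ on $C$.

\begin{theorem}\label{thm:gen}
Let $(a_0)$ and $(a_1)$ hold, and let $\D$ be transitive.
\begin{itemize}
\item[(i)] For every $\rho\ge0$ other than $\alpha_1$ and $\beta_1$,
\[
\tau(\rho)>0\iff S_\rho\ne\varnothing\iff \rho<\beta_1\ \text{ or }\ (0,0)\in C\times Q .
\]
In particular, at most two radii are exceptional.
\item[(ii)] If $0\le s<t$ and $S_t\ne\varnothing$, then
\[
\dist{x}{S_s}\le\frac{2\,e_t(x)}{\eta(t-s)}\qquad\forall x\in C .
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $Q=\R^m$, then $S_\rho=C$ and $e_\rho=0$ for all $\rho$, and both assertions are immediate. Otherwise the set $\Sph_Q=\{u\in\Sph:\varsigma(u;Q)<+\infty\}$ is nonempty. The function
\[
f_\rho(x)=\sup\{\langle u,Ax\rangle-\varsigma(u;Q):\ u\in\Sph_Q,\ A\in\U_\rho\}
\]
is real-valued and convex, and $e_\rho=\max\{f_\rho,0\}$. Since $\U_t=\U_s+(t-s)\D$, one has
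\begin{equation}\label{eq:gain}
f_s(x)\le f_t(x)-\eta(t-s)\|x\|\qquad(0\le s<t).
\end{equation}

(ii) Fix $x\in C$ and $z\in S_t$, and put $\Lambda=e_t(x)/(\eta(t-s))$. The segment from $x$ to $z$ lies in $C$, and $f_t\le e_t(x)$ on it. Let $y$ be its first point with $\|y\|\ge\Lambda$, or $y=z$ if there is none. Then $y\in S_s$, by \eqref{eq:gain} or because $S_t\subseteq S_s$. Either $y=x$, or both points have norm at most $\Lambda$. Hence $\|x-y\|\le2\Lambda$.

(i) By Proposition \ref{pro:tau}, $\tau(\rho)>0$ implies solvability. By the same proposition and Remark \ref{rem:comp} with $Y=C$, positivity of $\tau(\rho)$ follows from any estimate
\begin{equation}\label{eq:onC}
\dist{x}{S_\rho}\le\kappa\, e_\rho(x)\qquad\forall x\in C.
\end{equation}
There are three cases. In the first two, transitivity supplies what is needed for the classical arguments of Deng \cite{D} and Robinson \cite{R}, respectively.

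\smallskip\noindent$\bullet$ Case $\rho<\alpha_1$. Take $t\in(\rho,\alpha_1)$ and a unit vector $d\in R_t$. Every $u\in\Sph_Q$ is nonpositive on $Q^\infty$. So, for $A\in\U_\rho$,
\[
\langle u,Ad\rangle+\eta(t-\rho)\le\max_{A'\in\U_t}\langle u,A'd\rangle\le0 .
\]
With $\kappa=1/(\eta(t-\rho))$, it follows that $x+\kappa e_\rho(x)d\in S_\rho$ for every $x\in C$. Thus $S_\rho\neq\varnothing$ and \eqref{eq:onC} holds.

\smallskip\noindent$\bullet$ Case $\alpha_1<\rho<\beta_1$. Take $t\in(\rho,\beta_1)$. As $R_t=\{0\}$ and $h(t)\ge1$, there is $z\in S_t\setminus\{0\}$. By \eqref{eq:gain}, $f_\rho(z)\le-\gamma$, where $\gamma=\eta(t-\rho)\|z\|>0$. The set $S_\rho$ is nonempty, and it is bounded because $R_\rho=\{0\}$. For $x\in C$ and $\varepsilon=e_\rho(x)$, convexity gives $y=(\gamma x+\varepsilon z)/(\gamma+\varepsilon)\in S_\rho$. Since $\|x-y\|=\varepsilon\|y-z\|/\gamma$, estimate \eqref{eq:onC} holds with $\kappa=\operatorname{diam}(S_\rho)/\gamma$.

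\smallskip\noindent$\bullet$ Case $\rho>\beta_1$. Take $s\in(\beta_1,\rho)$. Then $S_\rho\subseteq S_s\subseteq\{0\}$, so $S_\rho\ne\varnothing$ exactly when $(0,0)\in C\times Q$. In that event $S_\rho=S_s$, and (ii) gives \eqref{eq:onC} with $\kappa=2/(\eta(\rho-s))$.
\end{proof}

The constant in (ii) is independent of $C$, $Q$ and $\U_0$. The next example shows that both exceptions in (i) can occur together.

\begin{example}\label{ex:two}
Let $n\ge2$, $0<\alpha<\beta$, $C=\R^n$ and $Q=(-\infty,1]\times(-\infty,0]$. Let $\U_0$ consist of the map $x\mapsto(-\alpha x_1,-\beta x_1)$, and $\D$ of the $2\times n$ matrices whose rows have norm at most one. The problem reads
\[
\rho\|x\|-\alpha x_1\le1,\qquad \rho\|x\|-\beta x_1\le0,
\]
and $0$ is always a solution.

For $\rho=\alpha$, the solution set lies in $\{x: x_2^2\le 2x_1/\alpha+1/\alpha^2\}$. The distance from $(t^2,2t/\sqrt\alpha,0,\dots,0)$ to this set tends to infinity with $t$. For large $t$ the residual of this point is at most $1$, because $\|x\|-x_1\le x_2^2/(2x_1)$ there. Hence $\tau(\alpha)=0$.

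For $\rho=\beta$, the solution set lies on the first axis. The point $(1/(2\beta-2\alpha),t,0,\dots,0)$ is at distance at least $|t|$ from it and has residual $O(t^2)$ as $t\to0$. Hence $\tau(\beta)=0$.
\end{example}

For $n\ge2$, transitivity is also necessary for a shape to yield finitely many exceptions for all data.

\begin{example}\label{ex:nontr}
Let $n\ge2$ and suppose that $\D$ is not transitive. Choose unit vectors $u,v$ with $\langle u,Bv\rangle=0$ for all $B\in\D$, and a unit vector $w\perp v$. Put
\[
\U_0=\{uw^\top\},\qquad Q=\{y:\langle u,y\rangle\le0\},\qquad C=\{sv+tw:\ s^2\le t\le1\}.
\]
On $C$ one has $e_\rho(sv+tw)=t\,(1+\rho\max_{B\in\D}\langle u,Bw\rangle)$. So $S_\rho=\{0\}$ and $\nu_\rho(sv+s^2w)=O(s^2)$. Every radius is exceptional.
\end{example}

\section{Sharp error bounds for polyhedral data}\label{sec:pol}

In this section the shape $\D$ is subject only to $(a_1)$, and the following assumption is added:
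\begin{itemize}
\item[$(a_2)$] $C$ and $Q$ are polyhedral, and $\U_0$ is a polytope (for instance, a single nominal matrix).
\end{itemize}

By a \emph{system} on a Euclidean space $X$ is meant a finite family of functions
\[
p_i^\rho(x)=\langle a_i,x\rangle+\rho\,\sigma_i(x),\qquad i\in I,
\]
where each $\sigma_i:X\to[0,+\infty)$ is sublinear and its zero set $N_i$ is a linear subspace. By sublinearity, $\sigma_i$ is invariant under translations by $N_i$. The \emph{order} of the system is the codimension of $\bigcap_iN_i$ (zero if $I=\varnothing$). Subfamilies and restrictions to subspaces are again systems. For $b\in\R^I$ put
\[
r_\rho(x;b)=\max\big(\{0\}\cup\{p_i^\rho(x)-b_i:i\in I\}\big),\qquad F_\rho(b)=\{x: r_\rho(x;b)=0\}.
\]

To put (RSFP) in this form, describe $C$ and $Q$ by finitely many inequalities with unit normals. Those of $C$ are kept, with $\sigma_i=0$. Each inequality $\langle u,y\rangle\le\theta$ of $Q$ and each vertex $A$ of $\U_0$ contribute
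\[
a_i=A^\top u,\qquad \sigma_i(x)=\max_{B\in\D}\langle u,Bx\rangle,\qquad b_i=\theta .
\]
By $(a_1)$, each $N_i$ is a subspace, and it contains $\ker P$. The resulting system has order at most $k$, and
\begin{equation}\label{eq:red}
S_\rho=F_\rho(b),\qquad R_\rho=F_\rho(0),\qquad r_\rho(\cdot\,;b)\le\nu_\rho .
\end{equation}

Fix $T>0$. The symbol $\lesssim$ denotes an inequality up to a factor that may depend on the data and on $T$, but not on the points and radii that vary. The letter $L$ denotes a common Lipschitz constant of the functions $p_i^\rho$, $\rho\le T$.

The key step is a version of Hoffman's bound that involves two radii.

\begin{lemma}\label{lem:two}
For every system of order at most $q$ there is $c>0$ such that
\[
\dist{x}{F_s(b)}\le c\,(t-s)^{-q}\,r_t(x;b)
\]
for all $x\in X$, $b\in\R^I$ and $0\le s<t\le T$ with $F_t(b)\neq\varnothing$.
\end{lemma}

\begin{proof}
Put $\delta=t-s$. As $\delta\le T$, the estimate with one exponent implies the estimate with any larger one. So assume that the order is exactly $q$, and argue by induction. For $q=0$ the claim is Proposition \ref{pro:H}.

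Let $q\ge1$, $W=\bigcap_{i\in I}N_i$ and $|x|=\dist{x}{W}$. Call $J\subseteq I$ \emph{full} if $\bigcap_{i\in J}N_i=W$. By compactness of $\Sph\cap W^\perp$, there is $\gamma>0$ such that
\begin{equation}\label{eq:full}
\max_{i\in J}\sigma_i(y)\ge\gamma|y|\qquad\text{for all $y\in X$ and all full $J$}.
\end{equation}
By induction, the subsystems that are not full satisfy the claim with exponent $q-1$ and a common constant $c_1$. No constant below depends on $b$.

Write $r=r_t(\cdot\,;b)$. One may suppose that $\varepsilon=r(x)>0$. Put
\[
\Lambda=\frac{(1+Lc_1\delta^{1-q})\,\varepsilon}{\gamma\delta},
\qquad\text{so that}\qquad \varepsilon\lesssim\Lambda\lesssim\delta^{-q}\varepsilon .
\]
Take $z\in F_t(b)$. Let $y_0$ be the first point of the segment from $x$ to $z$ with $|y_0|\ge\Lambda$, or $y_0=z$ if there is none. Then $r(y_0)\le\varepsilon$ and $|y_0-x|\le2\Lambda$.

On $y_0+W$ every $\sigma_i$ is constant. Therefore the condition $r(y_0+w)\le r(y_0)$ is a consistent linear system in $w\in W$, whose matrix depends only on $W$ and the $a_i$. The projection of $x$ onto $y_0+W$ is within $2\Lambda$ of $x$, and it violates this system by at most $\varepsilon+2L\Lambda$. Proposition \ref{pro:H} yields a point $y$ with
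\[
|y|=|y_0|,\qquad r(y)\le r(y_0),\qquad \|y-x\|\lesssim\Lambda .
\]
If $y_0=z$, then $y\in F_t(b)\subseteq F_s(b)$ and the proof is finished.

Otherwise $|y|\ge\Lambda$. By \eqref{eq:full}, the set $J=\{i:\sigma_i(y)<\gamma\Lambda\}$ is not full. Hence there is $y'$ with $\|y'-y\|\le c_1\delta^{1-q}\varepsilon$ and $p_i^s(y')\le b_i$ for all $i\in J$. For $i\notin J$,
\[
p_i^s(y')-b_i\le p_i^t(y)-b_i-\delta\sigma_i(y)+L\|y'-y\|
\le\varepsilon-\delta\gamma\Lambda+Lc_1\delta^{1-q}\varepsilon=0 .
\]
So $y'\in F_s(b)$ and $\|y'-x\|\lesssim\delta^{-q}\varepsilon$.
\end{proof}

To pass from two radii to one, two homogeneous systems are attached to \eqref{eq:red}:
\begin{align}
&p_i^\rho(x)\le0\quad(i\in I) &&\text{on }\R^n,\tag{R}\\
&p_i^\rho(x)-\lambda b_i\le0\quad(i\in I),\qquad-\lambda\le0 &&\text{on }\R^n\times\R.\tag{H}
\end{align}
The solution cone of (R) is $R_\rho$. That of (H) consists of $R_\rho\times\{0\}$ and the positive multiples of $S_\rho\times\{1\}$. Extend $P$, and with it $\rk$, by $P(x,\lambda)=Px$. The two cones then have ranks $g(\rho)$ and $h(\rho)$.

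Call \emph{cells} the finitely many open intervals into which the critical radii cut $(0,+\infty)$. Both $g$ and $h$ are constant on each cell. In the next two lemmas, $(p_i^\rho)$ stands for either homogeneous system, $X$ for its space and $K_\rho$ for its solution cone. The first lemma isolates the implicit equalities, a standard device for convex systems without Slater points (compare \cite{BW}), and shows that they do not change within a cell.

\begin{lemma}\label{lem:cell}
Each cell has a subspace $E$ and an index set $J$ such that, for every $\rho$ in the cell,
\begin{itemize}
\item[(i)] $E=\spn K_\rho=\{x:\ p_i^\rho(x)\le0\ \ \forall i\in J\}$;
\item[(ii)] $\langle a_i,\cdot\rangle$ and $\sigma_i$ vanish on $E$ for all $i\in J$;
\item[(iii)] some $d_\rho\in K_\rho$ satisfies $p_i^\rho(d_\rho)\le-1$ for all $i\notin J$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $E_\rho=\spn K_\rho$ and $J_\rho=\{i: p_i^\rho=0\text{ on }K_\rho\}$. The three properties are first proved for this pair. Adding suitable elements of $K_\rho$, one for each $i\notin J_\rho$, gives (iii).

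Let $i\in J_\rho$ and let $t>\rho$ lie in the cell. For $x\in K_t\subseteq K_\rho$ one has $0\ge p_i^t(x)=(t-\rho)\sigma_i(x)\ge0$. Hence $i\in J_t$ and $K_t\subseteq N_i$. As $s$ runs over the cell, the spaces $\spn P(K_s)$ are nested and of equal dimension, so they coincide. Since $N_i\supseteq\ker P$, it follows that
\begin{equation}\label{eq:van}
K_s\subseteq N_i\qquad\text{for all $i\in J_\rho$ and all $s$ in the cell}.
\end{equation}
With $s=\rho$, this gives (ii) and one inclusion in (i). Conversely, if $p_i^\rho(x)\le0$ for all $i\in J_\rho$, then $x+\mu d_\rho\in K_\rho$ for large $\mu$, so $x\in E_\rho$.

Finally, let $s<\rho$ lie in the cell and let $x\in K_s$. By \eqref{eq:van}, $p_i^\rho(x)=p_i^s(x)\le0$ for all $i\in J_\rho$. Thus $x\in E_\rho$ by (i), and $p_i^s(x)=0$ for $i\in J_\rho$ by (ii). So $E_s\subseteq E_\rho$ and $J_\rho\subseteq J_s$. The opposite inclusions are already known, and hence the pair does not depend on $\rho$.
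\end{proof}

Orders will be estimated by the following observation:
\begin{equation}\label{eq:ord}
\parbox{0.82\textwidth}{if $W'\subseteq W$ are subspaces and the $\sigma_i$, $i\in G$, vanish on $W'$, then the subsystem $G$ restricted to $W$ has order at most $\rk W-\rk W'$.}
\end{equation}
Indeed, these $\sigma_i$ vanish on $W'+(W\cap\ker P)$, which has that codimension in $W$.

Consider a cell $(\rho_1,\rho_2)$ with pair $(E,J)$. Let $E^-\supseteq E$ be the subspace of the preceding cell, with $E^-=X$ if $\rho_1=0$. Let $(E^+,J^+)$ be the pair of the following cell, so that $E^+\subseteq E$, with $E^+=E$ if $\rho_2=+\infty$. For $\rho$ in the cell put
\[
\delta_1=\rho-\rho_1,\qquad\delta_2=\min\{1,\rho_2-\rho\}.
\]

\begin{lemma}\label{lem:est}
The following estimates hold uniformly for $\rho\le T$ in the cell.
\begin{itemize}
\item[(i)] If $W\supseteq E$ is a fixed subspace, then $\dist{x}{E}\lesssim\delta_1^{-(\rk W-\rk E)}r_\rho(x;0)$ for all $x\in W$.
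\item[(ii)] $\dist{x}{E}\lesssim\delta_1^{-(\rk E^--\rk E)}r_\rho(x;0)$ for all $x\in X$.
\item[(iii)] If the $\sigma_i$, $i\in G$, vanish on a fixed subspace $W\subseteq E$, then some $d\in E$ satisfies $p_i^\rho(d)\le-1$ for all $i\in G\setminus J$, and $\|d\|\lesssim\delta_2^{-(\rk E-\rk W)}$.
\item[(iv)] Some $d\in E$ satisfies $p_i^\rho(d)\le-1$ for all $i\notin J$, and $\|d\|\lesssim\delta_2^{-(\rk E-\rk E^+)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{lem:two} to the subsystem $J$ on $W$, with zero right-hand side, $s=\rho-\delta_1/2$ and $t=\rho$. Its solution set is $E$ by Lemma \ref{lem:cell}(i). Its order is estimated by Lemma \ref{lem:cell}(ii) and \eqref{eq:ord}.

(ii) If $\rho_1=0$, this is (i). Otherwise fix $s$ in the preceding cell. Assertion (i) for that cell, with $W=X$, gives $\dist{x}{E^-}\lesssim r_s(x;0)\le r_\rho(x;0)$. Compose this with (i) for $W=E^-$, by Remark \ref{rem:comp}.

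(iii) Apply Lemma \ref{lem:two}, with $T+1$ in place of $T$, to the subsystem $G\setminus J$ on $E$. Take all right-hand sides equal to $-1$, and $x=0$, $s=\rho$, $t=\rho+\delta_2/2$. Consistency at $t$ is Lemma \ref{lem:cell}(iii), and the order is estimated by \eqref{eq:ord}.

(iv) If $\rho_2=+\infty$, then $\delta_2=1$ and (iii) with $W=\{0\}$ suffices. Otherwise let $d'$ be given by (iii) for $G=J^+$ and $W=E^+$. Fix $d^+\in E^+$ as in Lemma \ref{lem:cell}(iii), at one radius of the following cell. Then $p_i^\rho(d^+)=0$ for $i\in J^+$, and $p_i^\rho(d^+)\le-1$ for $i\notin J^+$. The vector $d=d'+(1+L\|d'\|)d^+$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:pol}
Let $(a_0)$--$(a_2)$ hold, and let $k$ be the number of uncertain directions.
\begin{itemize}
\item[(i)] For every $T>0$ there is $c>0$ such that, whenever $\rho\in[0,T]$ and $S_\rho\ne\varnothing$,
\begin{equation}\label{eq:prod}
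\tau(\rho)\ge c\prod_{j=1}^k\min\{1,\,|\rho-\alpha_j|,\,|\rho-\beta_j|\}.
\end{equation}
\item[(ii)] An exceptional radius occurs at least twice in $(\alpha_1,\dots,\alpha_k)$ or at least twice in $(\beta_1,\dots,\beta_k)$. Hence, for all but at most $2\lfloor k/2\rfloor$ radii, $\tau(\rho)>0$ if and only if $S_\rho\ne\varnothing$.
\item[(iii)] For every $T>0$ there is $c'>0$ such that, whenever $0\le s<t\le T$ and $S_t\neq\varnothing$,
\[
\dist{x}{S_s}\le c'(t-s)^{-k}\nu_t(x)\qquad\forall x\in\R^n .
\]
The constant $c'$ does not depend on the right-hand sides of the inequalities describing $C$ and $Q$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (iii) follows from Lemma \ref{lem:two} and \eqref{eq:red}.

For the other two, let $S_\rho\ne\varnothing$ and write $r=r_\rho(\cdot\,;b)$. By \eqref{eq:red} and Proposition \ref{pro:tau}, it suffices to bound $\dist{x}{S_\rho}$ in terms of $r(x)$. For $\rho=0$ this is done by Proposition \ref{pro:H}, so let $\rho>0$. Note that the residual of (H) at $(x,1)$ is $r(x)$, while that of (R) at $x$ is $\lesssim1+r(x)$.

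\medskip\noindent(i) At a critical radius the product is zero. So fix a cell $(\rho_1,\rho_2)$ and let $\rho$ lie in it. Let $(E,J)$ be its pair for (H), and $(M,G)$ its pair for (R). Write $h,h^\pm$ for the ranks of $E,E^\pm$, and $g,g^\pm$ for those of $M,M^\pm$.

The affine space $Y=\{x:(x,1)\in E\}$ contains $S_\rho$. Since $M\times\{0\}\subseteq E$, one has $Y+M=Y$. In particular $M\subseteq\spn Y$, and clearly $\rk Y\le h$. Put
\[
\kappa_1=\delta_1^{-(h^--h)},\quad
\kappa_2=\delta_1^{-(\min\{g^-,h\}-g)},\quad
\kappa_3=\delta_2^{-(h-\max\{h^+,g\})},\quad
\kappa_4=\delta_2^{-(g-g^+)}.
\]
Each of these numbers is $\gtrsim1$. Lemma \ref{lem:est} provides four facts.
\begin{itemize}
\item[(A)] $\dist{x}{Y}\lesssim\dist{(x,1)}{E}\lesssim\kappa_1r(x)$ for all $x$. This follows from Proposition \ref{pro:H} and part (ii) of the lemma for (H).
\item[(B)] $\dist{x}{M}\lesssim\kappa_2(1+r(x))$ for all $x\in Y$. For (R), use part (ii) if $g^-\le h$, and part (i) with $W=\spn Y$ otherwise.
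\item[(C)] There is $(z,\lambda)\in E$ with $\|(z,\lambda)\|\lesssim\kappa_3$, $\lambda\ge1$, and $p_i^\rho(z)\le\lambda b_i-1$ for all $i\in G\setminus J$. For (H), use part (iv) if $h^+\ge g$. Otherwise use part (iii) with $W=M\times\{0\}$, for the indices in $G$ together with that of $-\lambda\le0$. The last index is not in $J$, because $Y\neq\varnothing$.
\item[(D)] There is $d\in M$ with $\|d\|\lesssim\kappa_4$ and $p_i^\rho(d)\le-1$ for all $i\notin G$. This is part (iv) for (R).
\end{itemize}

Let $x\in Y$, $\varepsilon=r(x)$ and $x'=x-\Pi_M(x)\in Y$. Define
\[
w=\frac{\varepsilon(z-\lambda x')}{1+\varepsilon\lambda},
\qquad\text{so that}\qquad
x'+w=\frac{x'+\varepsilon z}{1+\varepsilon\lambda}\in Y .
\]
By Lemma \ref{lem:cell}(ii), the functions $p_i^\rho$, $i\in G$, are invariant under translations by $M$, and $p_i^\rho=b_i$ on $Y$ for $i\in G\cap J$. For $i\in G\setminus J$,
\[
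p_i^\rho(x'+\varepsilon z)\le b_i+\varepsilon+\varepsilon(\lambda b_i-1)=(1+\varepsilon\lambda)b_i .
\]
Thus $x'+w$, and hence $x+w$, satisfies all the inequalities indexed by $G$. By (D),
\[
x+w+(\varepsilon+L\|w\|)\,d\in S_\rho .
\]
By (B), (C) and $\lambda\ge1$,
\[
\|w\|\lesssim\varepsilon\kappa_3+\varepsilon\lambda\kappa_2\,\frac{1+\varepsilon}{1+\varepsilon\lambda}\lesssim\kappa_2\kappa_3\,\varepsilon .
\]
Therefore $\dist{x}{S_\rho}\lesssim\kappa_2\kappa_3\kappa_4\,r(x)$ on $Y$. Composition with (A) gives
\[
\tau(\rho)\gtrsim(\kappa_1\kappa_2\kappa_3\kappa_4)^{-1}
=\delta_1^{\operatorname{card}I_1}\,\delta_2^{\operatorname{card}I_2},
\]
where $I_1$ and $I_2$ are the following disjoint unions of integer intervals:
\[
I_1=(g,\min\{g^-,h\}]\cup(h,h^-],\qquad I_2=(g^+,g]\cup(\max\{h^+,g\},h].
\]
By the definition of the critical radii, $j\in I_l$ implies $\rho_l\in\{\alpha_j,\beta_j\}$, for $l=1,2$. So the $j$-th factor in \eqref{eq:prod}, which is always at most $1$, is at most $\delta_l$ for $j\in I_l$. For $j\in I_1\cap I_2$ it is at most $\min\{\delta_1,\delta_2\}\lesssim\delta_1\delta_2$, because $\max\{\delta_1,\delta_2\}$ is bounded away from zero on the cell. As there are finitely many cells, \eqref{eq:prod} follows.

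\medskip\noindent(ii) By (i), only critical radii can be exceptional. Fix a critical $\rho>0$ that occurs at most once in each list. Constants may now depend on $\rho$.

For either homogeneous system, let $E$ be the subspace of the cell ending at $\rho$, and $(E^+,J^+)$ the pair of the cell starting there. Then $\rk E-\rk E^+\le1$. By \eqref{eq:ord}, each $\sigma_i$ with $i\in J^+$ vanishes on a subspace of codimension at most one in $E$. On $E$ it is therefore the maximum of two linear functions. Consequently the cone
\[
Z=\{x\in E:\ p_i^\rho(x)\le0\ \ \forall i\in J^+\}\supseteq K_\rho
\]
is described by a finite linear system. Lemma \ref{lem:est}(i), at a fixed $s$ in the cell ending at $\rho$, gives $\dist{x}{E}\lesssim r_s(x;0)\le r_\rho(x;0)$. By Proposition \ref{pro:H} and Remark \ref{rem:comp},
\begin{equation}\label{eq:Z}
\dist{x}{Z}\lesssim r_\rho(x;0)\qquad\forall x\in X.
\end{equation}
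Moreover, Lemma \ref{lem:cell}(iii) for the cell starting at $\rho$ gives $d^+\in K_\rho$ with $p_i^\rho(d^+)\le-1$ for all $i\notin J^+$.

Apply this first to (R). For $x\in Z$ one has $x+r_\rho(x;0)d^+\in R_\rho$. Composition with \eqref{eq:Z} yields
\begin{equation}\label{eq:rec}
\dist{x}{R_\rho}\lesssim1+r(x)\qquad\forall x\in\R^n .
\end{equation}

Next let $Z$, $J^+$ and $d^+=(d,\lambda)$ refer to (H). The polyhedron $Y=\{x:(x,1)\in Z\}$ contains $S_\rho$, and its points satisfy the inequalities indexed by $I\cap J^+$. By \eqref{eq:Z} and Proposition \ref{pro:H}, $\dist{x}{Y}\lesssim r(x)$ for all $x$. Take $x_0\in S_\rho$, and put $\gamma=1/(1+\lambda)$ and $z=\gamma(x_0+d)$. Then $z\in S_\rho$, and $p_i^\rho(z)\le b_i-\gamma$ for $i\in I\setminus J^+$. The same is true of $z+v$ for every $v\in R_\rho$.

It remains to use Robinson's convex combination \cite{R} with this movable point. For $x\in Y$ put $\varepsilon=r(x)$ and $v=\Pi_{R_\rho}(x)$. Then
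\[
y=\frac{\gamma x+\varepsilon(z+v)}{\gamma+\varepsilon}\in S_\rho,
\qquad
\|y-x\|\le\frac{\varepsilon}{\gamma+\varepsilon}\big(\|z\|+\dist{x}{R_\rho}\big)\lesssim\varepsilon,
\]
by \eqref{eq:rec}. A last composition gives $\tau(\rho)>0$. Since a list of length $k$ has at most $\lfloor k/2\rfloor$ repeated values, the count follows.
\end{proof}

\begin{remark}
Theorem \ref{thm:pol} covers the robust counterpart of any finite linear system $Ax\le b$, including uncertainty in $b$. It suffices to use the matrix $(A,-b)$, with $C=\R^n\times\{1\}$ and $Q=-\R^m_+$. The polyhedral result \cite[Theorem 3]{U} requires the whole uncertainty set to be a polytope, which is the case $\rho=0$ here.
\end{remark}

The count in (ii) is attained for every $k$.

\begin{example}
Take $\lfloor k/2\rfloor$ copies of Example \ref{ex:two} with $n=2$, on separate variables and with pairwise distinct parameters. If $k$ is odd, add the inequality $\rho|x_k|\le1$. Since zero solves every block, each copy keeps its two exceptional radii. Their total number is $2\lfloor k/2\rfloor$.
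\end{example}

The exponents in (i) and (iii) are attained already for interval uncertainty.

\begin{example}
Prescribe two nonincreasing lists with $0<\alpha_j\le\beta_j<+\infty$, $j=1,\dots,k$, and let $C=\R^k_+$. For each value $\theta$ occurring in them, write
\[
G_\theta=\{j:\ \theta\in\{\alpha_j,\beta_j\}\}=\{j_1<\dots<j_q\},
\]
and impose the group of inequalities
\begin{equation}\label{eq:chain}
\rho|x_{j_l}|-\theta x_{j_l}-x_{j_{l+1}}\le b_{\theta,l},\qquad l=1,\dots,q .
\end{equation}
Here $x_{j_{q+1}}$ means $0$, while $b_{\theta,l}=1$ if $\beta_{j_l}>\theta$ and $b_{\theta,l}=0$ if $\beta_{j_l}=\theta$. Within a group, the ones precede the zeros. This is an instance of (RSFP) in which $Q$ is a translated orthant and $\D$ is a box with one uncertain entry per row.

For $\rho\le\theta$, the group \eqref{eq:chain} is redundant on $C$. For $\rho>\theta$, it forces $x_j=0$ whenever $\beta_j=\theta$, and it is satisfied by all small $x\in C$ with these coordinates zero. Its homogeneous version then says exactly that $x_j=0$ for $j\in G_\theta$. So the critical radii are the prescribed ones.

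Fix $\theta$ and let $\rho=\theta+\delta$, with $\delta>0$ so small that $(\theta,\rho]$ contains no critical radius. For $\varepsilon\ge0$, define $x(\varepsilon)\in C$, supported on $G_\theta$, by
\[
\delta x_{j_q}=b_{\theta,q}+\varepsilon,\qquad \delta x_{j_l}=b_{\theta,l}+x_{j_{l+1}}\quad(l<q).
\]
By backward induction, every $y\in S_\rho$ satisfies $y_{j_1}\le x_{j_1}(0)=x_{j_1}(\varepsilon)-\varepsilon\delta^{-q}$.

For small $\varepsilon$, the point $x(\varepsilon)$ satisfies all the other groups. Indeed, consider an inequality with leading index $j$ in a group $\theta'<\theta$. If $j\notin G_\theta$, then $x_j(\varepsilon)=0$. If $j\in G_\theta$, then $\alpha_j=\theta'$ and $\beta_j=\theta$, so the right-hand side is $1$ while $x_j(0)=0$. Hence $\nu_\rho(x(\varepsilon))=\varepsilon$, and
\[
\tau(\theta+\delta)\le\delta^{q}.
\]
The product in \eqref{eq:prod} vanishes at $\theta$ to exactly the order $q$. Thus one problem attains the bound, up to a constant, to the right of every critical radius.

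If all the $\alpha_j$ and $\beta_j$ equal $\theta$, then $q=k$ and $S_s=\{0\}$ for $s>\theta$. Taking $s=\theta+\delta/2$ and $t=\theta+\delta$ shows that the exponent $k$ in Theorem \ref{thm:pol}(iii) cannot be lowered.
\end{example}

\section{Conclusions}\label{sec:con}

For transitive uncertainty, and for polyhedral data with uncertainty of any convex shape, the subdifferential hypothesis of \cite[Theorem 1]{U} is equivalent to solvability outside a finite set of radii. The largest possible size of this set has been determined in both settings. In the polyhedral one, so has the worst rate at which the constant can vanish. Example \ref{ex:nontr} shows that the two structural assumptions cannot both be dropped.

The constants in Theorem \ref{thm:pol} have not been made explicit, and the computation of the critical radii has not been addressed. It would also be of interest to find the best H\"older estimates at an exceptional radius for specific shapes, such as ellipsoids.

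\end{document}
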